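# Information Gain and End-to-End Risk in Minimum Sensing Navigation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum sensing navigation keeps a robot's confidence ellipsoid clear of obstacles at each instant while penalizing the information acquired. We ask how likely the true position is to leave the ellipsoid at least once during the trip. For linear Gaussian models, we bound this risk from both sides in terms of the *entropy length* of the path, which is twice its information gain plus its net change in entropy. The bounds hold in every dimension, even when sensing and motion adapt to past measurements. For continuous sensing, we find to first order the least and the greatest length that exhaust a risk budget, when that budget is small but much larger than the instantaneous risk. Round beliefs are the riskiest and needle-shaped beliefs are the safest. The ratio of the two lengths is the fraction of a ball that lies in a coaxial cylinder. Finally, if tracking corrections add no noise, a plan can be made safe from end to end at the price of a logarithmic factor in information. In a long corridor, no adaptive policy with linear Gaussian sensors and a fixed information budget improves this factor or its leading constant.

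## I. Introduction

A robot that plans in Gaussian belief space chooses a mean and a covariance for each point of its trip. The plan is usually declared safe if the confidence ellipsoid avoids the obstacles at each instant. Under this constraint, Pedram, Funada, and Tanaka [1] minimize a weighted sum of travel distance and information gain.

The constraint controls the probability $q$ that the true position lies outside the ellipsoid at one given instant. The safety of the trip depends on the probability $p$ that this happens at least once. We ask whether the information gain, which [1] introduces as a measure of sensing effort, also determines $p$. We show that, together with the initial and final entropies, it nearly does. We also determine how much influence is left to the shape of the path.

### A. Motivation

Neither time nor distance is the right multiplier for converting $q$ into $p$. A robot with a large covariance can drive far while its error hardly moves relative to its ellipsoid. A robot that holds a small covariance in a narrow passage draws a fresh error again and again, and each draw is another chance to leave the ellipsoid. The second robot is also the one that pays for information.

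A quantitative form of this observation lets a planner certify a whole trip from a cost that it has already computed. The certificate should also survive feedback, because the path followers of [1] use past measurements to decide when and what to sense.

### B. Related Work

*1) Risk along a planned path:* Instantaneous ellipsoidal constraints are used in [1]–[3]. End-to-end guarantees are commonly obtained from a union bound over time steps [4]. In continuous time, the available tools include the reflection principle [5], [6], first-passage approximations [7], and exponential barrier functions [8]. We are not aware of an earlier two-sided relation between end-to-end risk and the information cost of a plan.

*2) Time-uniform confidence sets:* The method of mixtures [9] gives confidence ellipsoids for a static parameter under adaptive measurements [10]. Their squared radius grows linearly with the information gain. Iterated-logarithm versions pay for the condition number of the covariance instead [11]. Those results hold for each fixed parameter value, and adaptivity then carries an unavoidable penalty [12]. We average over the Gaussian prior, as belief space planning does. The squared radius then grows only logarithmically with the entropy length, no condition number appears, and the state may move.

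*3) Extremes of chi-square processes:* The closest results are the high-level crossing asymptotics for normalized Brownian motion [13], [14] and for nonstationary chi-square processes [15], [16]. The constant $\kappa$ below, and the approximation $p\approx\kappa\Lambda$ for a round belief, are classical. That literature takes the covariance structure as given. Our estimates are uniform over all covariance paths, including data-dependent ones, which allows us to optimize over the path.

### C. Proposed Approach

We stop an exponential of the squared Mahalanobis error at the first exit. This martingale is the one underlying the method of mixtures; see also the changes of measure in [17]. Its weight cancels the Gaussian posterior density, so the exit rate becomes a volume fraction of a ball.

We then use the determinant of the filter's correlation matrix. Over a long enough stretch of entropy length, the filter must forget at least one direction. Resampling the error in that direction shows that the relevant volume is essentially at least that of a cylinder.

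### D. Contribution

All results concern linear Gaussian sensors, which may be chosen adaptively.

- (a) We give explicit upper and lower bounds on $p$ in terms of the entropy length (Theorem 1).
- (b) We extend them to instantaneous measurements (Theorem 2). In the high-confidence limit, a fixed belief chain with no net change in entropy has half the risk of a continuously sensing path with the same information gain and the same endpoints.
- (c) For continuous sensing, we identify the safest and riskiest policies to first order, whenever the risk budget $\delta$ satisfies $q\ll\delta\ll1$ (Theorem 3). This is the main result. Adaptivity changes neither extreme.
- (d) With noiseless tracking corrections, we bound the information needed to keep the probability of an actual collision below $\delta$. The bound is asymptotically attained in a corridor, among policies with an almost sure information budget (Theorem 4).

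### E. Outline of the Paper

Section II introduces the model and Section III states the problem. Section IV presents the results, which Section V evaluates in examples. Section VI lists open questions. The proofs are in the appendices.

### F. Notation and Convention

Logarithms are natural, and $\|\cdot\|$ is the Euclidean or operator norm. The dimension $d$ is fixed in all limits. For $\zeta\sim\mathcal N(0,I_d)$ and a confidence radius $\chi>0$, set

$$q=\Pr(\|\zeta\|\ge\chi),\qquad \kappa=\frac{(\chi^2/2)^{d/2}e^{-\chi^2/2}}{\Gamma(d/2+1)}.$$

Then $\kappa\sim q\chi^2/d$ as $\chi\to\infty$. For $q\le s\le1$, define $\chi_s$ by $\Pr(\|\zeta\|\ge\chi_s)=s$, and put

$$\beta(s)=1-(\chi_s/\chi)^d .$$

For $s>1$, put $\beta(s)=1$.

## II. Preliminaries

### A. Assumed Dynamics

The position of the robot is $x_t=u_t+\xi_t\in\mathbb R^d$, where $u_t$ is the commanded position and $\xi_t$ is the accumulated disturbance. After the known command is subtracted from the measurements, the model is

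$$d\xi_t=W_t^{1/2}dB_t,\qquad dy_t=C_t\xi_t\,dt+dV_t. \tag{1}$$

Here $\xi_0\sim\mathcal N(0,P_0)$ and the standard Brownian motions $B,V$ are independent.

A *policy* consists of $P_0\succ0$, a horizon $T<\infty$, and nonanticipative functionals $u_t$, $W_t\succeq0$, $C_t$ of $y$. We assume that $W_t$ and $C_t$ are bounded and that (1) has a solution. The model of [1] is $W_t=\nu_tW$, where $\nu_t$ is the commanded speed. Write $S_t=C_t^\top C_t$, and let $\mathcal Y_t$ be the observation filtration.

We use the conditionally Gaussian filtering theorem.

**Fact 1** ([18, Theorems 12.6 and 12.7]). *Given $\mathcal Y_t$, the process $(\xi_s)_{s\le t}$ is Gaussian. The conditional mean and covariance of $\xi_t$ satisfy*

$$d\hat\xi_t=P_tC_t^\top(dy_t-C_t\hat\xi_t\,dt),\qquad \dot P_t=W_t-P_tS_tP_t. \tag{2}$$

*This remains true if $P_0$ is singular or if $y_0$ is independent auxiliary data. A known square-integrable drift may also be added to $y$; it is then subtracted in (2).*

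Put $\hat x_t=u_t+\hat\xi_t$. The whitened error

$$Z_t=P_t^{-1/2}(x_t-\hat x_t)$$

is standard normal and independent of $\mathcal Y_t$.

Unless stated otherwise, stopping times refer to $(\mathcal Y_t)$ and are at most $T$. To *stop* a policy at $\sigma$ is to set $W_t=C_t=0$ afterwards. Fact 1 for the stopped policy shows that $Z_\sigma$ is standard normal and independent of $\mathcal Y_\sigma$.

### B. Information Gain and Entropy Length

The entropy removed by sensing and the entropy injected by motion are

$$\mathcal I_t=\frac12\int_0^t\mathrm{Tr}(S_sP_s)\,ds,\qquad \mathcal H_t=\frac12\int_0^t\mathrm{Tr}(W_sP_s^{-1})\,ds .$$

The first is the information gain. We call $\Lambda_t=\mathcal I_t+\mathcal H_t$ the *entropy length*, and we omit the subscript when $t=T$. By (2),

$$\Lambda=2\mathcal I+\frac12\log\frac{\det P_T}{\det P_0}. \tag{3}$$

A policy *has length $L$* if $\Lambda=L$ almost surely.

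**Remark 1.** A bounded drift $A_t\xi_t$ in (1) can be removed by a linear change of coordinates that preserves $\|Z_t\|$ and $\mathcal I$. Theorems 1–3 then hold with $\int_0^T\mathrm{Tr}A_t\,dt$ subtracted from (3). For a double integrator this term is zero.

### C. Belief Paths and Belief Chains

A *planned path* is a continuous, piecewise $C^1$ belief path $(\bar x(t),P(t))$ that is lossless in the sense of [1], meaning that $\dot P\preceq W_t:=\|\dot{\bar x}\|W$. It is realized by the policy

$$S=P^{-1}(W_t-\dot P)P^{-1},\qquad u=\bar x-\hat\xi .$$

Its cost in [1] is the travel distance plus $\alpha\mathcal I$. As in that cost, only the planned motion generates noise, and the correction $-\hat\xi$ does not.

An instantaneous measurement $C\xi+\mathcal N(0,I)$ is equivalent to running (1) for one unit of time with $W_t=0$ and $C_t=C$. Accordingly, a policy *with $K$ updates* comes with stopping times $s_1\le t_1\le\dots\le s_K\le t_K$ such that $W_t=0$ on each $(s_j,t_j)$. These intervals take no physical time. We set

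$$\mathcal T=[0,T]\setminus\bigcup_j(s_j,t_j),\qquad \Lambda^\circ=\int_{\mathcal T}d\Lambda_t .$$

A lossless belief chain of [1] senses only in its updates, so it has $\Lambda^\circ=\mathcal H$.

## III. Problem Formulation

### A. End-to-End Risk

The *risk* of a policy, and its version for a policy with updates, are

$$p=\Pr\Big(\max_{t\le T}\|Z_t\|\ge\chi\Big),\qquad p^\circ=\Pr\Big(\max_{t\in\mathcal T}\|Z_t\|\ge\chi\Big).$$

Clearly $q\le p^\circ\le p$.

### B. The Extremal Problem

For a risk budget $\delta>q$, define

$$L_{\rm all}=\sup\{L:\text{ every policy of length $L$ has }p\le\delta\},$$

$$L_{\rm best}=\sup\{L:\text{ some policy of length $L$ has }p\le\delta\}.$$

The first is the length that can be certified without inspecting the policy. The second is the most that any design can achieve.

### C. Interpretation

If a controller keeps the ellipsoid $\{x:\|P_t^{-1/2}(x-\hat x_t)\|<\chi\}$ free of obstacles, a collision requires $\|Z_t\|\ge\chi$. Our upper bounds on risk are then upper bounds on the collision probability.

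The lower bounds in Theorems 1–3 concern leaving the ellipsoid, which need not cause a collision. The lower bound in Theorem 4 concerns collisions themselves. Approximate filters for nonlinear sensors are not covered.

## IV. Main Results

### A. Two-Sided Bounds

**Theorem 1.** *Every policy satisfies*

$$p\le q+\kappa\{\mathbb E\Lambda+\beta(p)\}\le q+\kappa(\mathbb E\Lambda+1). \tag{4}$$

*If $\Lambda\le L$ almost surely, then also*

$$p\ge q+\kappa\{\mathbb E\Lambda-\beta(p)L\}. \tag{5}$$

*Proof.* See Appendix B. ∎

For a planar policy of length $L$, the theorem reads

$$1+L\log\frac1p\;\le\;\frac pq\;\le\;1+L\log\frac1q+\log\frac pq . \tag{6}$$

The route, the duration, the noise intensity, and the eccentricity of the ellipses enter only through $L$.

### B. Instantaneous Measurements

**Theorem 2.** *A policy with $K$ updates and $\Lambda\le L$ almost surely satisfies*

$$q+\kappa\{\mathbb E\Lambda^\circ-\beta(p^\circ+q)L\}\;\le\;p^\circ\;\le\;\kappa\,\mathbb E\Lambda^\circ+(K+1)\{q+\kappa\beta(p^\circ)\}.$$

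*In particular, for fixed $K\ge0$ and $L$, uniformly over such policies,*

$$p^\circ=\kappa\,(\mathbb E\Lambda^\circ+o(1))\qquad(\chi\to\infty).$$

*Proof.* See Appendix B. ∎

Consider a fixed plan with $\mathcal I>0$ that ends with its initial entropy. Its risk is asymptotic to $2\kappa\mathcal I$ if it senses continuously, and to $\kappa\mathcal I$ if it is a belief chain. The move-and-sense strategy of [1] therefore has a safety benefit that its information cost does not show.

### C. The Safest and the Riskiest Policies

On long trips $\beta(p)$ is no longer small, and the bounds of Theorem 1 separate. The next theorem gives the true extent of the gap.

Let $v_d(s)$ be the fraction of the unit ball of $\mathbb R^d$ that lies within distance $s$ of a fixed line through its center. Thus $v_1\equiv1$, and for $s\le1$,

$$v_2(s)=\frac2\pi\big(\arcsin s+s\sqrt{1-s^2}\big),\qquad v_3(s)=1-(1-s^2)^{3/2}.$$

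**Theorem 3.** *Let $\delta\to0$ and $\delta/q\to\infty$, and put $\rho=\sqrt{2\log(1/\delta)}$. Then*

$$L_{\rm all}\sim\frac{\delta}{\kappa},\qquad L_{\rm best}\sim\frac{\delta}{\kappa\,v_d(\rho/\chi)}. \tag{7}$$

*Both values are approached by unit-speed planned paths with $W=I_d$. The first is approached by the round path $P(t)=I_d$. The second is approached by the needle $P(t)=\mathrm{diag}(1,M+t,\dots,M+t)$ with $M$ large.*

*Proof.* See Appendix C. ∎

Since $\rho^2/\chi^2\sim\log\delta/\log q$, the theorem answers the opening question. For $d\ge2$, we have $L_{\rm best}\sim L_{\rm all}$ if and only if $\log\delta/\log q\to1$. In general, the best policy outlasts the worst by a factor of order $(\log q/\log\delta)^{(d-1)/2}$.

The needle is safer because $d-1$ components of its whitened error are nearly frozen. Runs in which those components are large leave the ellipsoid many times, but each such run is counted only once.

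### D. The Sensing Cost of End-to-End Safety

In the next theorem, collisions are counted from the end of an initial update, since no policy can affect the position at time zero. Tracking corrections add no noise, as in Section II-C.

**Theorem 4.** *Fix $\chi_0>1$. The following estimates are uniform in $0<\delta\le1/10$.*

*(a) Consider a planned path whose ellipsoids of radius $\chi_0$ avoid the obstacles, and put $J=\max\{\mathcal I,\mathcal H\}$. As $J\to\infty$, the same route can be followed with collision probability at most $\delta$ and information gain at most*

$$(1+o(1))\,\frac{2J}{\chi_0^2}\log\frac J\delta .$$

*(b) Let $d\ge2$, $W_t=\nu_tI_d$, and $P_0=\chi_0^{-2}I_d$. Let the free space be the corridor $\{x:|x^{(1)}|<1\}$. Suppose that a policy, with or without updates, almost surely commands a distance of at least $\ell$ and has $\mathcal I\le\bar{\mathcal I}$. If its collision probability is at most $\delta$, then*

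$$\bar{\mathcal I}\ge(1-o(1))\,\ell\log\frac\ell\delta\qquad(\ell\to\infty).$$

*Proof.* See Appendix D. ∎

In this corridor, the planned path that holds $P_{11}=\chi_0^{-2}$ and senses nothing else has $J\sim\mathcal I=\chi_0^2\ell/2$. Parts (a) and (b) therefore match. Instantaneous safety needs only $O(\ell)$ information, whereas end-to-end safety at a fixed $\delta$ needs $(1+o(1))\,\ell\log\ell$.

## V. Numerical Examples

Consider a planar tour that senses continuously, acquires 5 nats, and ends with its initial covariance. Then $L=10$, and (6) gives the following bounds for every such tour.

| Instantaneous risk $q$ | Lower bound on $p$ | Upper bound on $p$ |
|---|---|---|
| $10^{-1}$ | $0.60$ | $1$ |
| $10^{-4}$ | $5.3\times10^{-3}$ | $9.8\times10^{-3}$ |
| $10^{-8}$ | $1.36\times10^{-6}$ | $1.91\times10^{-6}$ |

The first row uses the 90% confidence level of the simulations in [1].

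For long trips, take $\delta=\sqrt q\to0$, so that $\rho/\chi\to1/\sqrt2$. By Theorem 3, $L_{\rm best}/L_{\rm all}$ tends to $(1/2+1/\pi)^{-1}\approx1.22$ in the plane and to $(1-2^{-3/2})^{-1}\approx1.55$ in three dimensions.

## VI. Conclusion and Future Work

For linear Gaussian models, the information cost of a belief path and the entropies at its endpoints control the probability of ever leaving its confidence ellipsoids. We proved this for adaptive policies, solved the associated extremal problem at small risk, and found the worst-case information price of end-to-end safety.

The following questions remain open:

- What are the constants in (7) when $\delta$ is fixed?
- How does the risk of a chain pass from $\kappa\mathcal H$ to $\kappa(\mathcal H+\mathcal I)$ as its updates become small and frequent?
- How does Theorem 4(a) change when tracking corrections generate noise?

## Appendix A. Preparation

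Put $a=\chi^2/2$, $X_t=\|Z_t\|^2/2$, and

$$\psi_t=e^{X_t-a}\,1\{X_t<a\},\qquad f_t=\min\{1,e^{X_t-a}\}.$$

The factor $e^{X_t}$ cancels the Gaussian density. Hence, for a stopping time $\sigma$ and a $\mathcal Y_\sigma$-measurable subset $O$ of the open ball $\mathcal B_\chi$ of radius $\chi$,

$$\mathbb E[\psi_\sigma1\{Z_\sigma\in O\}\mid\mathcal Y_\sigma]=\kappa\,\frac{\mathrm{vol}\,O}{\mathrm{vol}\,\mathcal B_\chi}. \tag{8}$$

In particular, $\mathbb E\psi_\sigma=\kappa$ and $\mathbb Ef_\sigma=q+\kappa$.

Let $\sigma_\lambda=\inf\{t:\Lambda_t\ge\lambda\}\wedge T$. For every nonnegative process $g$,

$$\int_0^Tg_t\,d\Lambda_t=\int_0^\Lambda g_{\sigma_\lambda}\,d\lambda. \tag{9}$$

**Lemma 1.** *For any event $A$ and stopping time $\sigma$, we have $\mathbb E[\psi_\sigma1_A]\le\kappa\beta(s)$, where $s=\Pr(A\cup\{X_\sigma\ge a\})$.*

*Proof.* The event $A\cap\{X_\sigma<a\}$ has probability $s-q$. On $\{X_\sigma<a\}$, the variable $\psi_\sigma$ increases with $\|Z_\sigma\|$. Among events of probability $s-q$, its integral is therefore largest on the shell $\{\chi_s\le\|Z_\sigma\|<\chi\}$. Apply (8) to this shell. ∎

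**Lemma 2.** *Let $s\le t$ be stopping times. For $r\ge s$, let $D_r$ indicate that $X\ge a$ somewhere in $[s,r]$. Then*

$$\mathbb ED_t=q+\mathbb E\int_s^t(1-D_r)\psi_r\,d\Lambda_r+\mathbb E[D_t\psi_t], \tag{10}$$

*and*

$$\mathbb E\int_s^t\psi_r\,d\Lambda_r=\kappa\,\mathbb E(\Lambda_t-\Lambda_s). \tag{11}$$

*Proof.* The error $e=\xi-\hat\xi$ and the inverse covariance satisfy

$$de=-PSe\,dt+W^{1/2}dB-PC^\top dV,\qquad \tfrac{d}{dt}P^{-1}=S-P^{-1}WP^{-1}.$$

Put $dN=e^\top P^{-1}W^{1/2}dB-e^\top C^\top dV$. Itô's formula gives $dX=dN-\frac12d\langle N\rangle+d\Lambda$, and hence $d\exp(X)=\exp(X)(dN+d\Lambda)$. By Tanaka's formula,

$$df=\psi\,(dN+d\Lambda)-d\mathcal L, \tag{12}$$

where $\mathcal L$ is continuous and nondecreasing and grows only on $\{X=a\}$. The convention for $\psi$ on $\{X=a\}$ is immaterial, because $\Pr(X_r=a)=0$ for each $r$.

The matrices $P$ and $P^{-1}$ are bounded, so $e$ is bounded wherever $\psi\ne0$. Thus $\int\psi\,dN$ is a martingale in the full filtration of the model.

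Let $\theta$ be the first time in $[s,t]$ at which $X\ge a$, or $t$ if there is none. This is a stopping time of the full filtration, and $f_\theta=D_t+(1-D_t)\psi_t$. Integrating (12) over $[s,\theta]$ gives

$$\mathbb ED_t+\kappa-\mathbb E[D_t\psi_t]=q+\kappa+\mathbb E\int_s^t(1-D_r)\psi_r\,d\Lambda_r,$$

which is (10). Equation (11) follows from (8) and Fubini's theorem, since $1\{s<r\le t\}\dot\Lambda_r$ is $\mathcal Y_r$-measurable. ∎

**Lemma 3.** *Let $R_{s,t}=\mathrm{Cov}(Z_s,Z_t\mid\mathcal Y_t)$. These matrices have a continuous version such that, for $r\le s\le t$,*

$$R_{r,t}=R_{r,s}R_{s,t},\qquad\|R_{s,t}\|\le1,\qquad\det R_{s,t}=e^{-(\Lambda_t-\Lambda_s)}. \tag{13}$$

*Let $\Pi$ be a $\mathcal Y_T$-measurable orthogonal projection, and let $\zeta\sim\mathcal N(0,I_d)$ be independent of everything else. Given $\mathcal Y_T$, the process*

$$Z'_s=Z_s+R_{s,T}\,\Pi(\zeta-Z_T),\qquad s\le T, \tag{14}$$

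*has the same law as $Z$ and is independent of $\Pi Z_T$.*

*Proof.* Let $\Phi(t,s)$ be the transition matrix of $-P_tS_t$. Fact 1 for the augmented state $(\xi_t,\xi_{t\wedge s})$ gives $\mathrm{Cov}(\xi_t,\xi_s\mid\mathcal Y_t)=\Phi(t,s)P_s$. Therefore

$$R_{s,t}=P_s^{1/2}\Phi(t,s)^\top P_t^{-1/2},$$

and the product rule follows.

Writing (2) as $\dot P=(-PS)P+P(-PS)^\top+(W+PSP)$ shows that $P_t\succeq\Phi P_s\Phi^\top$. This is the norm bound. Moreover,

$$\log\det\Phi(t,s)=-2(\mathcal I_t-\mathcal I_s),\qquad \tfrac12\log\frac{\det P_t}{\det P_s}=(\mathcal H_t-\mathcal H_s)-(\mathcal I_t-\mathcal I_s),$$

which gives the determinant.

Given $\mathcal Y_T$, the process $Z_s-R_{s,T}\Pi Z_T$ and the vector $\Pi Z_T$ are jointly Gaussian and uncorrelated, hence independent. Formula (14) replaces $\Pi Z_T$ by an independent copy. ∎

## Appendix B. Proofs of Theorems 1 and 2

### A. Proof of Theorem 1

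Lemma 2 on $[0,T]$ gives

$$p=q+\kappa\,\mathbb E\Lambda-\mathbb E\int_0^TD_t\psi_t\,d\Lambda_t+\mathbb E[D_T\psi_T]. \tag{15}$$

For every stopping time $\sigma$, the event $\{D_\sigma=1\}$ contains $\{X_\sigma\ge a\}$ and has probability at most $p$. Lemma 1 gives $0\le\mathbb E[D_\sigma\psi_\sigma]\le\kappa\beta(p)$. Taking $\sigma=T$ proves (4). Taking $\sigma=\sigma_\lambda$ and using (9) bounds the expected integral in (15) by $\kappa\beta(p)L$, which proves (5). ∎

### B. Proof of Theorem 2

Put $t_0=0$ and $s_{K+1}=T$. The set $\mathcal T$ is the union of the $K+1$ legs $[t_j,s_{j+1}]$. By Lemmas 1 and 2, the probability of an exit on leg $j$ is at most

$$q+\kappa\,\mathbb E(\Lambda_{s_{j+1}}-\Lambda_{t_j})+\kappa\beta(p^\circ).$$

Summing over $j$ proves the upper bound.

For the lower bound, let $D_t$ now indicate an exit in $\mathcal T\cap[0,t]$, and put $G_t=D_t+(1-D_t)f_t$. As in Lemma 2, the expected increment of $G$ over a leg is $\mathbb E\int(1-D)\psi\,d\Lambda$ over that leg.

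Across an update, $G_{t_j}-G_{s_j}=(1-D_{s_j})(f_{t_j}-f_{s_j})$. Since $\mathbb Ef_{t_j}=\mathbb Ef_{s_j}$, equation (12) yields

$$\mathbb E(G_{t_j}-G_{s_j})=-\mathbb E[D_{s_j}(f_{t_j}-f_{s_j})]\ge-\mathbb E\int_{s_j}^{t_j}D\psi\,d\Lambda .$$

We have $\mathbb EG_0=q+\kappa$ and $\mathbb EG_T\le p^\circ+\kappa$. Adding the increments and using (11), we obtain

$$p^\circ\ge q+\kappa\,\mathbb E\Lambda^\circ-\mathbb E\int_0^TD\psi\,d\Lambda .$$

By (9) and Lemma 1, the last expectation is at most $\kappa\beta(p^\circ+q)L$.

Finally, (4) gives $q\le p^\circ\le q+\kappa(L+1)$. Hence $\log(1/(p^\circ+q))\sim\chi^2/2$, uniformly over the policies. Since $\chi_s^2\sim2\log(1/s)$ as $s\to0$, it follows that $\beta(p^\circ+q)\to0$. Together with $q/\kappa\to0$, this proves the asymptotic formula. ∎

## Appendix C. Proof of Theorem 3

The hypotheses force $\chi\to\infty$ and $\rho\to\infty$. Write $v=v_d(\rho/\chi)$. Chords of a ball parallel to an axis become shorter away from that axis, so $v_d(s)/s^{d-1}$ is nonincreasing. Consequently,

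$$v\ge\min\{1,\rho/\chi\}^{d-1},\qquad v_d(cs)\le c^{d-1}v_d(s)\quad(c\ge1). \tag{16}$$

### A. Upper Bounds on the Two Lengths

Consider a policy of length $L$ with $p\le\delta$. Put $\chi_+=\chi+\chi^{-2}$. In this subsection, $\psi$ and $D$ are defined with the radius $\chi_+$, as are $a_+$, $q_+$, and $\kappa_+$. Note that $\kappa_+\sim\kappa$.

The risk at radius $\chi_+$ is also at most $\delta$. By (9) and (10),

$$\delta\ge\int_0^L\mathbb E[(1-D_{\sigma_\lambda})\psi_{\sigma_\lambda}]\,d\lambda. \tag{17}$$

We show that the integrand is at least $(1-o(1))\kappa v$, uniformly in $\lambda$ and in the policy. Stop the policy at $\sigma_\lambda$. The integrand becomes $\mathbb E[(1-D_T)\psi_T]$, and the risk remains at most $\delta$.

*1) A forgotten direction.* Let $\tau=\sigma_{\max\{\lambda-\chi,0\}}$. Let $\Pi$ be the rank-one projection onto a measurably chosen right singular vector of $R_{\tau,T}$ for its smallest singular value. By (13),

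$$\|R_{s,T}\Pi\|\le e^{-\chi/d}\qquad\text{for all }s<\tau. \tag{18}$$

If $\lambda\le\chi$, there are no such $s$.

Construct $Z'$ by (14), and define

$$A=\{\max_{s\le T}\|Z'_s\|<\chi\},\qquad F=\{\|Z_T\|\le\chi-1\}.$$

Lemma 3 gives $\Pr(A^c)\le\delta$. On $A\cap F$ we have $\|\Pi\zeta\|\le\|Z'_T\|<\chi$, so $\|\Pi(\zeta-Z_T)\|\le2\chi$. For large $\chi$, it follows that

$$\|Z_s\|<\chi+2\chi e^{-\chi/d}\le\chi_+\qquad(s<\tau).$$

Thus, on $A\cap F$, the radius $\chi_+$ can be reached only during $[\tau,T]$.

*2) Recent exits.* By Lemma 2, an exit during $[\tau,T]$ has probability at most $q_++\kappa_+(\chi+1)=O(\chi\kappa)$. On $F$ we have $\psi_T\le e^{1/2-\chi}$. Therefore

$$\mathbb E[(1-D_T)\psi_T]\ge\mathbb E[\psi_T1_A1_F]-O(\chi e^{-\chi}\kappa). \tag{19}$$

By (16), the error term is $o(\kappa v)$.

*3) The cylinder.* Suppose $d\ge2$. Put

$$Z^\perp=(I_d-\Pi)Z_T=(I_d-\Pi)Z'_T,\qquad O=\{\|Z^\perp\|\le\rho\}.$$

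By (8),

$$\mathbb E[\psi_T1_F1_O]=\kappa_+\Big(\frac{\chi-1}{\chi_+}\Big)^d\,v_d\Big(\frac\rho{\chi-1}\Big)\ge(1-o(1))\kappa v. \tag{20}$$

The events $A$ and $O$ are determined by $(\mathcal Y_T,Z')$. Given these data, $\Pi Z_T$ is standard normal on a line. Integrating over that line gives, on $O$,

$$\mathbb E[\psi_T1_F\mid\mathcal Y_T,Z']\le\frac{2\chi}{\sqrt{2\pi}}\,e^{\rho^2/2-a_+}\le\frac{\chi e^{-a_+}}\delta .$$

Since $\Pr(A^c)\le\delta$, we obtain

$$\mathbb E[\psi_T1_F1_O1_{A^c}]\le\chi e^{-a_+}=O(\kappa\chi^{1-d})=o(\kappa v). \tag{21}$$

The last step uses (16) and $\min\{\rho,\chi\}\to\infty$. Equations (19)–(21) prove the claimed bound on the integrand. Hence (17) gives $L_{\rm best}\le(1+o(1))\delta/(\kappa v)$.

*4) The round path and the case $d=1$.* In both cases $R_{s,t}=e^{-(\Lambda_t-\Lambda_s)/d}I_d$. Thus (18) and (19) hold with $\Pi=I_d$. The event $A$ is now independent of $Z_T$, so

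$$\mathbb E[\psi_T1_A1_F]\ge(1-\delta)\,\kappa_+\Big(\frac{\chi-1}{\chi_+}\Big)^d=(1-o(1))\kappa .$$

By (17), $L\le(1+o(1))\delta/\kappa$. This bounds $L_{\rm best}$ when $d=1$. Applied to the round path, it bounds $L_{\rm all}$ in every dimension.

### B. Lower Bounds on the Two Lengths

We return to the radius $\chi$. Fix $0<\epsilon<1$, and choose $h$ with $e^{-h}=\epsilon/2$. Splitting at $X_T=a-h$ gives, for every policy,

$$\mathbb E[D_T\psi_T]\le\frac\epsilon2\,p+\Pr(X_T\ge a-h)=\frac\epsilon2\,p+O(q)=\frac\epsilon2\,p+o(\delta). \tag{22}$$

By (15), every policy of length $L$ satisfies $(1-\epsilon/2)p\le\kappa L+o(\delta)$. Hence $L_{\rm all}\ge(1-\epsilon)\delta/\kappa$ eventually. Since $L_{\rm best}\ge L_{\rm all}$, this also completes the case $d=1$.

For $d\ge2$, let $e_1$ be the first coordinate vector. Consider the policy $P_0=I_d$, $W_t=S_t=e_1e_1^\top$, $T=L$. It has $P_t=I_d$ and $\Lambda_t=t$. The last $d-1$ coordinates of $Z_t$ form a constant vector $Z^\perp$. Put

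$$O=\{\|Z^\perp\|\le(1+\epsilon)\rho\},\qquad v'=v_d\big((1+\epsilon)\rho/\chi\big).$$

Then $\Pr(O^c)=o(\delta)$. By (8), $\mathbb E[\psi_t1_O]=\kappa v'$ for every $t$.

The event $O$ is determined at time zero in the full filtration. We may therefore repeat the proof of (10) with the factor $1_O$, which gives

$$\mathbb E[D_T1_O]\le q+\kappa v'L+\mathbb E[D_T\psi_T].$$

With (22), this yields $(1-\epsilon/2)p\le\kappa v'L+o(\delta)$. For $L=(1-\epsilon)\delta/(\kappa v')$, we eventually have $p<\delta$. By (16), $v'\le(1+\epsilon)^{d-1}v$. Letting $\epsilon\to0$ proves the lower bound on $L_{\rm best}$.

It remains to pass to the needle with $W=I_d$. Its first whitened coordinate is the same as above. The others are

$$\frac{\sqrt M\,Z_0^{(i)}+B_t^{(i)}}{\sqrt{M+t}},\qquad i\ge2,$$

and they converge uniformly on $[0,L]$ to $Z_0^{(i)}$ as $M\to\infty$. The exit event is closed under uniform convergence, so the needle has risk below $\delta$ for large $M$. Its length is at least $L$, and we stop it at length $L$. ∎

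## Appendix D. Proof of Theorem 4

### A. Proof of Part (a)

Put

$$b=\log(J/\delta),\qquad\chi^2=2b+(d+3)\log b,\qquad c=\chi^2/\chi_0^2 .$$

For large $J$ we have $c\ge1$. An initial update reduces $P_0$ to $P_0/c$ at the cost $\frac d2\log c$. The robot then follows $(\bar x(t),P(t)/c)$.

This path is lossless, since $\dot P/c\preceq W_t/c\preceq W_t$. Its ellipsoids of radius $\chi$ are the original ellipsoids of radius $\chi_0$. It injects the entropy $c\mathcal H$ and has the same net entropy change as the original path. Its information gain is therefore $\mathcal I+(c-1)\mathcal H\le cJ$, and its length is at most $2cJ$.

We have $\kappa=O(b^{-3/2}e^{-b})$ and $c=O(b)$. By (4), the collision probability is at most

$$q+\kappa(2cJ+1)=O(\delta b^{-1/2}),$$

which is below $\delta$ for large $J$. The total information is at most $cJ+\frac d2\log c=(1+o(1))\,2Jb/\chi_0^2$. ∎

### B. Proof of Part (b)

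Put $b=\log(\ell/\delta)$ and fix $0<\epsilon<1/3$. We assume $\bar{\mathcal I}\le(1-3\epsilon)\ell b$ and derive a contradiction for large $\ell$. Stop the policy when it has commanded the distance $\ell$.

*1) Reduction to one coordinate.* Reveal coordinates $2,\dots,d$ of $\xi_0$ and $B$ as additional observations. The policy remains nonanticipative, and Fact 1 applies to the first coordinate alone. Its conditional variance $\pi_t$ satisfies $\frac d{dt}\pi^{-1}=S_{11}-\nu\pi^{-2}$. For the original filter,

$$\tfrac d{dt}(P^{-1})_{11}=S_{11}-\nu(P^{-2})_{11}\le S_{11}-\nu\big((P^{-1})_{11}\big)^2 .$$

The initial values agree, so $(P^{-1})_{11}\le1/\pi$. Equivalently, $P\succeq\pi e_1e_1^\top$, and thus $S_{11}\pi\le\mathrm{Tr}(SP)$. The scalar filter therefore has information gain at most $\bar{\mathcal I}$. From now on, $\hat x$, $Z$, $\Lambda$, and $\mathcal Y$ refer to this filter.

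*2) A fixed fraction of the trip has large variance.* Since $\pi_T\le\chi_0^{-2}+\ell$, for large $\ell$ we have

$$\frac12\int_0^T\frac{\nu_t}{\pi_t}\,dt\le\bar{\mathcal I}+\frac12\log(1+\chi_0^2\ell)\le(1-2\epsilon)\ell b .$$

Put $r^2=2(1-\epsilon)b$, and call a time *loose* if $\pi_t\ge r^{-2}$. The distance covered at other times is at most $\ell(1-2\epsilon)/(1-\epsilon)\le(1-\epsilon)\ell$. Hence the distance covered at loose times is at least $\epsilon\ell$.

*3) Capping the variance.* The variance does not increase during an update. The first time at which $\pi_t=1$ therefore lies in $\mathcal T$, after the initial update. At that time the conditional collision probability exceeds $0.3$, whatever the mean. Thus $\pi$ reaches $1$ with probability at most $4\delta$.

On that event, modify the policy so that it completes the distance $\ell$ with $\nu=S_{11}=\pi=1$, extending the horizon if necessary. The modified policy has collision probability at most $5\delta$. It still covers at least $\epsilon\ell$ at loose times. It also has $\pi\le1$, so $d\Lambda\ge\frac12\nu\,dt$.

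*4) Nearly independent chances of collision.* Let $m=\max\{1,\lfloor\epsilon\ell/(4b)\rfloor\}$, so that $\epsilon\ell/(8b)\le m\le\ell$. For $1\le j\le m$, let $\tau_j$ be the first time at which the distance covered at loose times reaches $j\epsilon\ell/m$.

Each $\tau_j$ is loose by continuity. It lies in $\mathcal T$, after the initial update, because no distance is covered during updates. Consecutive times are separated by an entropy length of at least $2b$.

Put $Y_j=\mathrm{sgn}(\hat x_{\tau_j})Z_{\tau_j}$, with $\mathrm{sgn}(0)=1$. Each $Y_j$ is standard normal given $\mathcal Y_{\tau_j}$, and $Y_j\ge r$ implies a collision.

Stop the policy at $\tau_j$ and apply Lemma 3 with $\Pi=1$. This produces a copy $(Y'_i)_{i<j}$ of $(Y_i)_{i<j}$ that is independent of $Y_j$. Outside an event of probability at most $2e^{-b^2/2}$, both $|\zeta|$ and $|Z_{\tau_j}|$ are at most $b$. In that case, (13) and (14) give

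$$|Y'_i-Y_i|\le\eta:=2be^{-2b}\qquad(i<j).$$

Let $Q$ be the standard normal tail function, and put $g_j(z)=\Pr(\max_{i\le j}Y_i<z)$, with $g_0=1$. We have shown that

$$g_j(z)\le(1-Q(z))\,g_{j-1}(z+\eta)+2e^{-b^2/2}.$$

Since $m\le\ell=\delta e^b$, we have $m\eta\le1$ and $2me^{-b^2/2}=o(\delta)$. Iterating gives

$$g_m(r)\le e^{-mQ(r+1)}+o(\delta).$$

Furthermore,

$$\mu:=\frac{mQ(r+1)}\delta\ge\frac{\epsilon e^b}{8b}\,e^{-(1-\epsilon)b-O(\sqrt b)}\longrightarrow\infty .$$

By concavity and $\delta\le1/10$, we have $1-e^{-\mu\delta}\ge10\delta(1-e^{-\mu/10})$. The modified policy therefore collides with probability at least $(10-o(1))\delta$. This contradicts the bound $5\delta$. ∎
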